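\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}

\begin{document}

\title{A Short Proof of the Quantum Query Bound for\\
Model Predictive Path Integral Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With random signs as input perturbations, the model predictive path integral (MPPI) update is a ratio of averages. Das and Tanaka proved that, given sufficiently precise quantum circuits for these averages and the inverse circuits, an update with $m$ inputs and average weight $a$ can be computed to normalized accuracy $\eps$ in $O(m\log(m/\delta)/(\eps\sqrt a))$ queries, with probability at least $1-\delta$. Their proof quotes two amplitude-estimation theorems. We prove the same theorem without either. We show that $O(\sqrt{K\ell})$ queries reproduce the number of successes in $K$ independent runs of a circuit, up to statistical error $3e^{-\ell}$, and we return a ratio of such counts. The only results quoted in the proof are two textbook binomial tail bounds. As in the original theorem, we count queries and not the gates between them.
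\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{M}{odel} predictive path integral (MPPI) control selects an input by averaging random perturbations, with weights that decay exponentially in the trajectory cost~\cite{williams18}. Das and Tanaka~\cite{das26} take the perturbations to be random signs and encode the resulting averages in quantum circuits. Their main theorem~\cite[Thm.~1]{das26} bounds the \textit{query complexity} of one update, that is, the number of calls to these circuits and their inverses. In the accuracy and the average weight, the bound is the square root of the classical sampling bound.

A proof of this theorem has three tasks. First, it must obtain the quadratic saving. Second, it must find the right number of queries without knowing the average weight. Third, it must reach any prescribed confidence at logarithmic cost. In~\cite{das26}, most of this work is done by two quoted results. The numerators are handled by~\cite[Thm.~12]{bhmt02}, which rests on the error analysis of phase estimation, followed by medians of repeated runs. The denominator is handled by Aaronson and Rall~\cite{ar20}, whose proof consists of a coarse search, an adaptive interval refinement, a rotation lemma, and a schedule of failure probabilities.

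Other estimators could be substituted. The unknown scale can be found by repeating phase estimation at doubling lengths before a final run~\cite{bht98}, \cite[Sec.~4]{bhmt02}, and further estimators are given in~\cite{hamoudi21,erle26}. Neuman~\cite{neuman26} estimates similar ratios with a mean estimator from~\cite{hamoudi21}, given a bound on the relative second moment of the weights. Each of these routes needs the error analysis of a quantum estimator. Here the estimator is the classical one, a ratio of success counts, and the quantum computer only produces the counts with fewer queries. We need no Fourier transform, interval refinement, or medians. The proof has two parts.

\begin{itemize}
\item[\textbf{(C1)}] With $O(\sqrt{K\ell})$ calls to a circuit and its inverse, we sample the number of successes in $K$ independent runs to within total variation $3e^{-\ell}$, without increasing its mean (Section~\ref{sec:results:count}).
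\item[\textbf{(C2)}] We double $K$ until the denominator count reaches a fixed threshold. This single loop proves~\cite[Thm.~1]{das26}, under the same precision assumption and with the same error constant (Section~\ref{sec:results:update}).
\end{itemize}

The idea behind (C1) is the \textit{superreplication} of phase gates by D\"ur, Sekatski, and Skotiniotis~\cite{dur15}. They observed that about $\sqrt K$ uses of a phase gate can imitate $K$ parallel uses, since most $K$-bit strings have Hamming weight close to $K/2$, and they pointed out the link to quantum metrology. We apply their idea to the Grover operator of~\cite{bhmt02}. What we add is a choice of phases on the atypical strings that controls the mean, and the use of this control to obtain (C2). Stopping at a fixed number of successes is a classical device~\cite{dagum00}.

\section{Path Integral Control}\label{sec:pic}

This section recalls the update studied in~\cite{das26}. Fix a horizon $N$, an input dimension $m$, and positive numbers $\dt$, $\sigma_s$, and $\lambda$. A sign sequence $z=(z_0,\ldots,z_{N-1})$, with $z_k\in\{-1,+1\}^m$, drives the system
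\begin{equation}
x_{k+1}=x_k+f(x_k)\dt+\sigma_s\sqrt{\dt}\,G(x_k)z_k
\end{equation}
from a given initial state and incurs a cost $S(z)\ge0$. Its weight is $g(z):=e^{-S(z)/\lambda}\in(0,1]$. As in~\cite{das26}, the cost may first be shifted by any constant that leaves it nonnegative. For $z$ uniformly distributed, put
\begin{equation}
a:=\E[g(z)],\qquad b_i:=\E\bigl[g(z)\ind\{z_{0,i}=+1\}\bigr].
\end{equation}
The update is the $g$-weighted mean of the first perturbation $\sigma_sz_0/\sqrt{\dt}$, whose coordinates are
\begin{equation}\label{eq:ratio}
u_{0,i}^{(\lambda)}=\frac{\sigma_s}{\sqrt{\dt}}\left(\frac{2b_i}{a}-1\right),\qquad i=1,\ldots,m.
\end{equation}
We also write $b_0:=a$. The proof uses only that $0<a\le1$ and $0\le b_i\le a$.

\section{Quantum Oracle Formulation}\label{sec:quantum}

This section specifies the oracles and builds the one circuit that we need. Let $\calC$ be a unitary circuit with a designated output qubit. Its \textit{output probability} is the probability that this qubit reads $1$ in the state $|\psi\rangle:=\calC|0\rangle$, where $|0\rangle$ is the all-zero state. Circuits with output probabilities $b_0,\ldots,b_m$ are constructed in~\cite{das26}. We denote their finite-precision implementations by $\calA_0,\ldots,\calA_m$ and adopt~\cite[Assumption~2]{das26}.

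\begin{assumption}\label{as:arith}
For some $\eta\ge0$ and all $i=0,\ldots,m$, the output probability $p_i$ of $\calA_i$ obeys $|p_i-b_i|\le\eta a$.
\end{assumption}

A \textit{query} is one call to some $\calA_i$ or its inverse. The algorithm is not given $a$ or any lower bound on it.

\emph{Grover operator:} With $Z$ the Pauli-$Z$ gate on the output qubit, let
\begin{equation}\label{eq:W}
W:=\calC\bigl(2|0\rangle\langle0|-I\bigr)\calC^{-1}Z=\bigl(2|\psi\rangle\langle\psi|-I\bigr)Z.
\end{equation}
We recall its standard description~\cite{bhmt02}. Write the output probability as $p=\sin^2\theta$ with $\theta\in[0,\pi/2]$. If $0<p<1$, then $|\psi\rangle=\cos\theta\,|\psi_0\rangle+\sin\theta\,|\psi_1\rangle$ for unit vectors $|\psi_0\rangle$ and $|\psi_1\rangle$ with output qubit $0$ and $1$. On their plane, $W$ reflects about $|\psi_0\rangle$ and then about $|\psi\rangle$, so it is a rotation by $2\theta$. Hence $|\psi\rangle$ is a combination of orthonormal eigenvectors of $W$ whose eigenvalues $\zeta=e^{\pm2\iu\theta}$ satisfy
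\begin{equation}\label{eq:zeta}
\tfrac14|1-\zeta|^2=p.
\end{equation}
The same holds for $p=0$ and $p=1$, where $W|\psi\rangle=|\psi\rangle$ and $W|\psi\rangle=-|\psi\rangle$, respectively.

\emph{Counting circuit:} For an integer $K\ge1$ and a real $\ell\ge1$, define the window
\begin{equation}
J:=\bigl\{j\in\mathbb Z:|j-K/2|\le\sqrt{K\ell}\bigr\}.
\end{equation}
Let $|\pm\rangle:=(|0\rangle\pm|1\rangle)/\sqrt2$. The circuit has three steps.
\begin{enumerate}
\item Prepare $|\psi\rangle$ and $K$ auxiliary qubits in the state $|+\rangle^{\otimes K}$.
\item For each $j\in J$, apply $W$ to the first register, controlled on at least $j$ auxiliary qubits being $1$.
\item Measure each auxiliary qubit in the basis $|\pm\rangle$, and return the number $Y$ of outcomes $|-\rangle$.
\end{enumerate}
To control $W$, it is enough to control $Z$ and $2|0\rangle\langle0|-I$ in~\eqref{eq:W}, so no controlled oracle is needed. The number of calls to $\calC$ and $\calC^{-1}$ is
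\begin{equation}\label{eq:calls}
1+2|J|\le4\sqrt{K\ell}+3\le7\sqrt{K\ell}.
\end{equation}

\section{Main Results}\label{sec:results}

We first show that $Y$ is nearly binomial and then estimate the update. For $B\sim\Bin(K,p)$ and $t>0$, we use the inequalities of Hoeffding and Bernstein~\cite[Ch.~2]{blm13},
\begin{align}
\PP(|B-Kp|>t)&\le2e^{-2t^2/K},\label{eq:hoeffding}\\
\PP(|B-Kp|>t)&\le2e^{-t^2/(2Kp+2t/3)}.\label{eq:bernstein}
\end{align}
The total variation distance $\TV(\nu,\nu'):=\frac12\sum_y|\nu(y)-\nu'(y)|$ bounds the difference between the probabilities that $\nu$ and $\nu'$ assign to any event.

\subsection{Binomial sampling}\label{sec:results:count}

\begin{lemma}\label{lem:count}
If $\calC$ has output probability $p$, then (i)~the distribution of $Y$ is within total variation $3e^{-\ell}$ of $\Bin(K,p)$, and (ii)~$\E Y\le Kp$.
\end{lemma}

\begin{proof}
Step~2 acts on the first register only through powers of $W$. The distribution of $Y$ is therefore a mixture of those obtained by replacing $|\psi\rangle$ with the orthonormal eigenvectors above. Both claims are preserved by mixtures, so fix one eigenvector, with eigenvalue $\zeta$. Let $|v|$ be the number of ones in $v\in\{0,1\}^K$. After Step~2, the auxiliary qubits are in the state
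\begin{equation*}
|\Phi\rangle=2^{-K/2}\sum_v\zeta^{r(v)}|v\rangle,\quad r(v):=\#\{j\in J:j\le|v|\}.
\end{equation*}

(i) When $|v|\in J$, we have $r(v)=|v|+c$ with $c:=1-\min J$. Compare $|\Phi\rangle$ with the product state
\begin{equation*}
|\Phi'\rangle:=2^{-K/2}\sum_v\zeta^{|v|+c}|v\rangle=\zeta^c\left(\frac{|0\rangle+\zeta|1\rangle}{\sqrt2}\right)^{\!\otimes K}.
\end{equation*}
By~\eqref{eq:zeta}, each qubit of $|\Phi'\rangle$ independently gives $|-\rangle$ with probability $p$, so its count is exactly $\Bin(K,p)$. The two states differ only where $|v|\notin J$, and~\eqref{eq:hoeffding} for $\Bin(K,\frac12)$ gives
\begin{equation*}
\|\Phi-\Phi'\|^2\le4\cdot2^{-K}\,\#\{v:|v|\notin J\}\le8e^{-2\ell}.
\end{equation*}
If $\alpha_y$ and $\beta_y$ are their amplitudes in the measured basis, the outcome distributions are at distance at most $\frac12\sum_y|\alpha_y-\beta_y|(|\alpha_y|+|\beta_y|)$. By Cauchy--Schwarz, this is at most $\|\Phi-\Phi'\|\le3e^{-\ell}$.

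(ii) Let $X_k$ flip the $k$th auxiliary qubit. This qubit gives $|-\rangle$ with probability $\frac14\|\Phi-X_k\Phi\|^2$. Flipping one bit of $v$ changes $r(v)$ by at most one, so this probability is at most $\frac14|1-\zeta|^2=p$. Now sum over $k$.
\end{proof}

\subsection{Update estimation}\label{sec:results:update}

Classical sampling reaches accuracy $\eps$ and failure probability $e^{-\ell}$ in one coordinate with $K$ of order $\ell/(\eps^2a)$. By~\eqref{eq:calls}, such a count costs $O(\ell/(\eps\sqrt a))$ queries. It remains to find $K$, and part~(ii) of Lemma~\ref{lem:count} lets us do so by doubling.

\begin{theorem}[{Das and Tanaka~\cite[Thm.~1]{das26}}]\label{thm:main}
Let $\eps\in(0,1]$ and $\delta\in(0,1)$, let $\kappa\ge5$ be a constant, and let Assumption~\ref{as:arith} hold with $\eta\le\eps/(2\kappa+1)$. There is a quantum algorithm for which, with probability at least $1-\delta$, the output $\hat u_0$ satisfies
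\begin{equation}\label{eq:error}
\|\hat u_0-u_0^{(\lambda)}\|_\infty\le\frac{4}{\kappa-1}\,\frac{\eps\sigma_s}{\sqrt{\dt}}\le\frac{\eps\sigma_s}{\sqrt{\dt}}
\end{equation}
and the number of queries is\footnote{As usual, a logarithm inside $O(\cdot)$ is taken to be at least $1$.}
\begin{equation}\label{eq:queries}
O\!\left(\frac{m}{\eps\sqrt a}\log\frac m\delta\right).
\end{equation}
\end{theorem}

\begin{proof}
Set
\begin{equation*}
\gamma:=\frac{\eps}{2\kappa+1},\quad
\tau:=\Bigl(\frac{\delta}{10m}\Bigr)^2,\quad
\ell:=\ln\frac5\tau,\quad
L:=\frac{18\ell}{\gamma^2}.
\end{equation*}
Then $\eta\le\gamma\le\frac1{11}$, and so $p_i\le\frac{12}{11}a$ for all $i$.

\emph{Algorithm:} In rounds $K=1,2,4,\ldots$, run the counting circuit once for each of $\calA_0,\ldots,\calA_m$, obtaining $Y_0,\ldots,Y_m$. Stop as soon as $Y_0\ge2L$, and return~\eqref{eq:ratio} with $Y_i/Y_0$ in place of $b_i/a$.

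In the analysis, we regard the counts of all rounds as drawn in advance. We twice use that $\sum_{K\le M}\sqrt K\le4\sqrt M$ for every $M>0$, where $K$ runs over the rounds.

\emph{One count:} In a round with $Ka<8L$, we have $2Kp_i+\frac23\gamma L<18L$. Hence~\eqref{eq:bernstein} and Lemma~\ref{lem:count}(i) give
\begin{equation}\label{eq:one}
\PP(|Y_i-Kp_i|>\gamma L)\le2e^{-\ell}+3e^{-\ell}=\tau.
\end{equation}

\emph{Early rounds:} In a round with $Ka<L$, we have $Kp_0+\gamma L<2L$, so~\eqref{eq:one} bounds $\PP(Y_0\ge2L)$ by $\tau$. Markov's inequality and Lemma~\ref{lem:count}(ii) also bound it by $Kp_0/(2L)\le Ka/L$. It is thus at most the geometric mean $\sqrt{\tau Ka/L}$. Summing over $K<L/a$, the algorithm stops in such a round with probability at most $4\sqrt\tau$.

\emph{Final rounds:} Since $a<L$, exactly three rounds have $L\le Ka<8L$. By~\eqref{eq:one}, outside an event of probability at most
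\begin{equation*}
4\sqrt\tau+3(m+1)\tau\le10m\sqrt\tau=\delta,
\end{equation*}
the algorithm does not stop before these rounds, and all their counts satisfy
\begin{equation*}
|Y_i-Kb_i|\le\gamma L+\eta Ka\le2\gamma Ka.
\end{equation*}
In particular, $Y_0\ge(1-2\gamma)Ka$. This exceeds $2L$ in the third round, where $Ka\ge4L$, so the algorithm stops in one of the three. In that round, using $b_i\le a$ and $\eps\le1$,
\begin{align}
\left|\frac{Y_i}{Y_0}-\frac{b_i}{a}\right|
&=\frac{\bigl|(Y_i-Kb_i)-\frac{b_i}{a}(Y_0-Ka)\bigr|}{Y_0}\notag\\
&\le\frac{4\gamma}{1-2\gamma}=\frac{4\eps}{2\kappa+1-2\eps}\le\frac{2\eps}{\kappa-1}.\label{eq:ratioerr}
\end{align}
Multiplying by $2\sigma_s/\sqrt{\dt}$ gives~\eqref{eq:error}. By~\eqref{eq:calls}, the number of queries is at most
\begin{equation*}
(m+1)\sum_{K<8L/a}7\sqrt{K\ell}\le\frac{336\,(m+1)\,\ell}{\gamma\sqrt a},
\end{equation*}
which is~\eqref{eq:queries}.
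\end{proof}

The use of Bernstein's inequality and the elementary estimate~\eqref{eq:ratioerr} parallel the analysis of \emph{classical} sampling in~\cite[Prop.~1 and Lem.~3]{das26}. All quantum reasoning is confined to Section~\ref{sec:quantum} and Lemma~\ref{lem:count}.

\begin{remark}\label{rem:expected}
As in~\cite{das26}, the query bound holds jointly with the accuracy bound. It also holds in expectation. Indeed, $\PP(\Bin(K,p_0)<2L)$ is at most $2e^{-\ell}$ in the first round with $Ka\ge4L$ and is nonincreasing in $K$. From that round on, each round independently fails to stop with probability at most $\tau<\frac1{100}$, while the cost bound~\eqref{eq:calls} grows only by a factor $\sqrt2$.
\end{remark}

\begin{remark}\label{rem:gates}
Theorem~\ref{thm:main} counts only queries. As written, the counting circuit has $K$ auxiliary qubits, far more than the estimators used in~\cite{das26}. These qubits stay in the symmetric subspace, of dimension $K+1$, so $\lceil\log_2(K+1)\rceil$ qubits holding $|v|$ can replace them. The change to the basis $|\pm\rangle$ then becomes the Kravchuk transform, for which circuits are given in~\cite{guan26}. We do not analyze the resulting gate count.
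\end{remark}

\section{Conclusion}\label{sec:conclusion}

We derived the query bound of Das and Tanaka, under their precision assumption, from a circuit that imitates $K$ classical trials with about $\sqrt K$ queries. The width of its window sets the confidence, and the bound on its mean lets one doubling loop handle the unknown average weight. Whether this circuit can compete with standard amplitude estimation in total gate cost is left open.

\end{document}
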